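# The Cost of User-Friendliness in Joint Element-Wise and Spectrum-Wise Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ke, Minsker, Ren, Sun and Zhou (2019) robustified the sample covariance matrix by truncating either entries or spectra, and asked whether one estimator can have both guarantees. Their solution is neither a truncated average nor tuning-free. We quantify the cost of restoring each feature, for $n$ observations in $\mathbb R^d$.

First, over well-conditioned distributions with kurtosis at most 9, every $U$-statistic of order $r$ with max-norm risk at most $a\in[n^{-1/2},1/(2r)]$ has root mean square spectral risk at least $(d-1)/(12rna)$. For $r=2$ and $\log(2d)\le na^2\le d\log(2d)$, this is sharp up to a factor of order $\log d$.

Second, we consider arbitrary estimators that adapt to unknown fourth moments. If the element-wise bound is inflated by a factor $A$, the smallest possible inflation of the spectral bound is of order $\sqrt{d/\log A}$ when each entry is measured on its own scale. It is of order $1+\sqrt d/(A\log A)$ when each entry is measured on the scales of its two variables. These rates hold at confidence $1-e^{-z}$ provided that $A$ exceeds an absolute constant, $z\ge\max\{\log d,\log^2A\}$ and $A\log A\le\min\{d^{1/2},(n/z)^{1/6}\}$. When all entries share one scale and $z\ge\log d$, adaptation costs only a constant.

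**Keywords**: Adaptation, covariance estimation, heavy-tailed data, lower bounds, truncation, $U$-statistics.

## 1 Introduction

A covariance estimate is seldom used for one purpose only. Thresholding and graphical modelling need accurate entries, whereas principal component analysis needs accuracy in the spectral norm. For Gaussian data, the sample covariance matrix provides both. For heavy-tailed data, Ke et al. (2019) proposed a separate estimator for each purpose. Both estimators are averages of truncated terms, and both come with data-driven tuning.

Let $X_1,\dots,X_n$ be i.i.d. vectors in $\mathbb R^d$ with finite fourth moments and covariance matrix $\Sigma=(\sigma_{k\ell})$. Put $Y=(X_1-X_2)/\sqrt2$, so that $\mathbb EYY^\top=\Sigma$, and define the noise levels
$$
v_{k\ell}^2=\mathbb E(Y_kY_\ell)^2,\qquad V=(v_{k\ell}),\qquad v^2=\big\|\mathbb E\|Y\|_2^2YY^\top\big\|_2 .
$$
For a confidence level $1-\delta$, write $z=\log\delta^{-1}$ and $\epsilon=\sqrt{z/n}$. The two guarantees of interest are
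$$
\mathbb P\big(|\hat\sigma_{k\ell}-\sigma_{k\ell}|\le A\,w_{k\ell}\,\epsilon\ \text{ for all }k,\ell\big)\ge1-\delta, \tag{E}
$$
$$
\mathbb P\big(\|\hat\Sigma-\Sigma\|_2\le B\,v\,\epsilon\big)\ge1-\delta. \tag{S}
$$
For $\delta\le1/d$, Theorem 3.1 of Ke et al. (2019) gives (E) with $w_{k\ell}=\|V\|_{\max}$ and an absolute constant $A$. Its proof gives the stronger choice $w_{k\ell}=v_{k\ell}$, which is the benefit of tuning each entry separately. Their Theorem 3.2 gives (S) with an absolute constant $B$.

In their closing discussion, they obtain both bounds at once by selecting a matrix from the intersection of two confidence regions. This estimator is no longer an average, and it requires $V$ and $v$. We ask whether these two losses are necessary.

The first loss is necessary, in terms of root mean square risk. Even under known bounds on the kurtosis and the spectrum, a $U$-statistic of bounded order with max-norm risk $O(\sqrt{\log d/n})=o(1)$ has spectral risk at least of order $d/\sqrt{n\log d}$. No choice of truncation operator avoids this.

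Whether the second loss is necessary depends on the scale $w$. Let $B^*(A)$ be the infimum of all $B$ for which some estimator satisfies (E) and (S) under every distribution with finite fourth moments. The estimator may depend on $n,d,\delta$ and $A$, and is otherwise unrestricted. Under the restrictions listed in the abstract, we obtain the following orders.

| Scale | $w_{k\ell}$ | Order of $B^*(A)$ |
|---|---|---|
| entry | $v_{k\ell}$ | $\sqrt{d/\log A}$ |
| marginal | $\sqrt{v_{kk}v_{\ell\ell}}$ | $1+\sqrt d/(A\log A)$ |
| global | $\max_{k,\ell}v_{k\ell}$ | $1$ |

If $V$ and $v$ were known, the intersection argument would make all three rows constant. The first two rows are therefore purely costs of adaptation.

Section 2 presents the example behind these costs. Section 3 treats truncated estimators with known noise levels, and Section 4 treats adaptation. Section 5 discusses limitations. The proofs are in the supplementary material.

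### 1.1 Overview of related work

Following Catoni (2012), element-wise estimators were developed by Avella-Medina et al. (2018), and spectrum-wise estimators by Minsker (2018) and Minsker and Wei (2020). Under bounded kurtosis, the spectral bound was improved by Mendelson and Zhivotovskiy (2020), and the Gaussian rate was reached by Abdalla and Zhivotovskiy (2024) and Oliveira and Rico (2024). Data-driven truncation was studied by Wang et al. (2021), Lee and Valiant (2022) and He and Yan (2026). These results concern one loss at a time.

Closer to our question, Lugosi and Mendelson (2020) combine direction-dependent and global accuracy for mean estimation, under a moment equivalence that allows variances to be estimated. Aden-Ali et al. (2026) show that coordinate-wise median-of-means is suboptimal in Euclidean norm at high confidence. We know of no published lower bound for (E) and (S) jointly.

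Several of our tools have antecedents. Changing the rate of a rare event is the device used by Devroye et al. (2016) to rule out estimators that work at all confidence levels. Conflicts between local and global risks appear in nonparametric estimation (Cai, Low and Zhao, 2007). The summation of scores in Theorem 1 comes from fingerprinting arguments in privacy (Dwork et al., 2015; Kamath, Mouzakis and Singhal, 2022). The validation step in Theorem 4 resembles Scheffé selection (Devroye and Lugosi, 2001).

### 1.2 Notation

Throughout, $d\ge2$, $n\ge4$ and estimators are symmetric matrices. We write $\|\cdot\|_2$, $\|\cdot\|_{\max}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ for the spectral, max, Frobenius and nuclear norms, and $\|W\|_{\ell_1}=\sum_{k,\ell}|W_{k\ell}|$. The matrix ${\rm off}(W)$ is $W$ with its diagonal set to zero, so $\|{\rm off}(W)\|_2\le2\|W\|_2$. The kurtosis of a distribution is the supremum of the kurtoses of its one-dimensional projections. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

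Let $\psi_\tau(u)=(|u|\wedge\tau)\,{\rm sign}(u)$. Scalar functions act on symmetric matrices through their eigenvalues. With $m=\lfloor n/2\rfloor$, the vectors $Y^{(i)}=(X_{2i-1}-X_{2i})/\sqrt2$, $i\le m$, are independent copies of $Y$. We often use that, for unit vectors $u$,
$$
\mathbb E\langle u,Y\rangle^4\le\mathbb E\|Y\|_2^2\langle u,Y\rangle^2\le v^2,\qquad \sum_{k,\ell}v_{k\ell}^2\le dv^2,\qquad v_{k\ell}\le\sqrt{v_{kk}v_{\ell\ell}}. \tag{1}
$$

## 2 Motivating example: a factor that is not there

Let $U\in\{0,1\}^d$ have independent Bernoulli$(\theta)$ coordinates, and call $U_k=1$ a spike. Consider the contaminated normal distribution
$$
P_0:\qquad X=\begin{cases}N(0,\sigma^2I_d)&\text{with probability }1-p,\\ \pm(U-\theta\mathbf 1)&\text{with probability }p,\end{cases} \tag{2}
$$
where the sign is uniform and independent of $U$. Its coordinates are uncorrelated, but only through cancellation. Outliers with no spike at $k$ or $\ell$ contribute about $p\theta^2$ to $\sigma_{k\ell}$, and the much rarer outliers with such a spike cancel this contribution.

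Suppose that columns $k$ and $\ell$ contain far fewer than $z/\log A$ spikes. At confidence $1-\delta$, we cannot exclude a distribution under which spikes in these two columns are much rarer. Under that distribution $\sigma_{k\ell}\approx p\theta^2$, and $v_{kk},v_{\ell\ell}$ are so small that (E) demands a positive estimate. Each pair has its own alternative, and the estimator must respect all of them. It therefore reports a common factor that is present under none of them.

To make this precise, fix a sufficiently large absolute constant $A_0$.

**Condition 1.** $A\ge A_0$, $\ z\ge\max\{\log d,\log^2A\}$ and $n\ge z(A\log A)^2$.

**Condition 2.** $d\ge(A\log A)^2$ and $n\ge z(A\log A)^6$.

**Proposition 1.** *Assume Conditions 1 and 2, and fix the entry or the marginal scale. There is a distribution $P_0$ of the form (2), with kurtosis at most $A^7$ and covariance matrix $\Sigma_0$ proportional to $I_d$, with the following property. Every estimator that satisfies (E) for all distributions with finite fourth moments obeys*
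$$
\|\hat\Sigma-\Sigma_0\|_2\ge\frac A3\,\|\Sigma_0\|_2\;d\sqrt{\frac zn}
$$
*with $P_0$-probability at least $1-3/A$.*

For fixed $A$, spectrum-wise truncation has relative error $O(\sqrt{dz/n})$ at the same distribution. Insisting on (E) thus raises the required sample size from order $dz$ to order $d^2z$.

**Remark 1.** The estimator may be randomized and may know $P_0$. The proof invokes (E) only at distributions whose covariance matrix has at most one nonzero off-diagonal pair. Knowing that $\Sigma$ is sparse therefore does not help.

## 3 Truncated estimators with known noise levels

In this section tuning is not an issue. Let $\mathcal K$ be the class of distributions with $I_d\preceq\Sigma\preceq3I_d$ and kurtosis at most 9. On this class $\|V\|_{\max}\asymp1$ and $v\asymp\sqrt d$. Put $\lambda=\log(2d)/n$ and define
$$
R_{\max}(\hat\Sigma)=\sup_{\mathcal K}\big(\mathbb E\|\hat\Sigma-\Sigma\|_{\max}^2\big)^{1/2},\qquad R_2(\hat\Sigma)=\sup_{\mathcal K}\big(\mathbb E\|\hat\Sigma-\Sigma\|_2^2\big)^{1/2}.
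$$

**Definition 1 (Degree).** An estimator has degree $r\ge1$ if it is a finite sum of terms, each integrable under $\mathcal K$ and depending on at most $r$ observations.

A $U$-statistic of order $r$ with an integrable kernel has degree $r$. In particular, both truncated estimators of Ke et al. (2019) have degree two when their robustification parameters are deterministic.

**Theorem 1.** *Let $n^{-1/2}\le a\le1/(2r)$. If $\hat\Sigma$ has degree $r$ and $R_{\max}(\hat\Sigma)\le a$, then*
$$
R_2(\hat\Sigma)\ge\frac{d-1}{12\,r\,n\,a}.
$$

For $r=2$, the bound is nearly attained by truncating both the coordinates and the norm.

**Theorem 2.** *Let $\sqrt\lambda\le a\le\sqrt{d\lambda}$. For $y\in\mathbb R^d$, put $\tilde y_k=y_kI(y_k^2\le a/\lambda)$ and $h(y)=\tilde y\tilde y^\top I(\|y\|_2^2\le d/a)$. The degree-two estimator $\hat\Sigma=m^{-1}\sum_ih(Y^{(i)})$ satisfies*
$$
R_{\max}(\hat\Sigma)\lesssim a,\qquad R_2(\hat\Sigma)\lesssim\frac{d\log(2d)}{na}.
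$$

**Remark 2.** Without a restriction on the degree, the risks $O(\sqrt\lambda)$ and $O(\sqrt{d\lambda})$ are attainable together. Let $S_1$ and $S_2$ be the estimators of Theorem 2 for the smallest and the largest $a$. Minimize $\|S-S_1\|_{\max}+d^{-1/2}\|S-S_2\|_2$ over $S$, and compare with $S=\Sigma$. By Theorem 1, any estimator with these two risks must have degree
$$
r\gtrsim\min\big\{\sqrt d/\log d,\ \sqrt{n/\log d}\,\big\}.
$$

## 4 The cost of automatic tuning

### 4.1 The optimal tradeoff

We now allow arbitrary estimators, but withhold the noise levels.

**Theorem 3.**

(i) *On the marginal scale, under Condition 1,*
$$
B^*(A)\asymp1+\frac{\sqrt d}{A\log A}.
$$

(ii) *On the entry scale, under Conditions 1 and 2,*
$$
B^*(A)\asymp\sqrt{\frac d{\log A}}.
$$

*Both orders are attained by Algorithm 1 below.*

On the entry scale, (E) implies (S) with $B=A\sqrt d$, by (1) and $\|\cdot\|_2\le\|\cdot\|_{\rm F}$. For fixed $A$, part (ii) says that no estimator improves the order of this crude bound. Increasing $A$ buys only a factor $\sqrt{\log A}$. On the marginal scale, by contrast, element-wise accuracy can be exchanged for spectral accuracy at a slightly better than linear rate.

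### 4.2 A rate-optimal estimator

For symmetric matrices or scalars $H_1,\dots,H_m$ and $x>0$, define
$$
\hat\tau(x)=\inf\Big\{\tau>0:\Big\|\sum_i\psi_\tau(H_i)^2\Big\|_2\le x\tau^2\Big\},\qquad \hat H(x)=\frac1m\sum_i\psi_{\hat\tau(x)}(H_i). \tag{3}
$$
This is the tuning rule in Section 4.1 of Ke et al. (2019), applied to disjoint pairs. We solve it at two levels for each entry. The second solution measures how far that entry may safely be moved.

**Algorithm 1.**

1. Set $s=\lfloor\log A\rfloor$, $j=\lceil4z/s\rceil$, $x=sj$, $q=16x/m$ and $\alpha=A/2000$.
2. For each $k,\ell$, apply (3) to $H_i=Y^{(i)}_kY^{(i)}_\ell$. Put $c_{k\ell}=\hat H(x)$, $\hat\tau_{k\ell}=\hat\tau(x)$ and $T_{k\ell}=\hat\tau(j)$.
3. Apply (3) to $H_i=Y^{(i)}Y^{(i)\top}$ and put $\hat\Sigma_2=\hat H(x)$.
4. On the entry scale, set $\rho_{k\ell}=5qT_{k\ell}$. On the marginal scale, set $\rho_{k\ell}=6qT_{k\ell}+3\sqrt{\gamma_k\gamma_\ell}$, where $\gamma_k=q(\alpha\hat\tau_{kk}+T_{kk})$.
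5. Return a minimizer of $\|S-\hat\Sigma_2\|_2$ over the box $\mathcal B=\{S=S^\top:|S_{k\ell}-c_{k\ell}|\le\rho_{k\ell}\text{ for all }k,\ell\}$.

The last step is a semidefinite program. The box $\mathcal B$ need not contain $\Sigma$, and the main work in the proof is to bound the spectral distance between them.

### 4.3 A single unknown scale

On the global scale, the question of Ke et al. (2019) has a tuning-free answer.

**Theorem 4.** *Let $\delta\le1/d$. There is an estimator, depending only on the data and $\delta$, that satisfies (E) with $w_{k\ell}=\|V\|_{\max}$ and (S), with absolute constants $A$ and $B$, under every distribution with finite fourth moments.*

The estimator uses half of the sample to compute two pilots and $O(\log d)$ linear functionals that witness their disagreement. The other half determines how much of the disagreement to attribute to each pilot.

**Remark 3.** Such an estimator must depend on the units of the variables. Suppose that $\hat\Sigma(DX_1,\dots,DX_n)=D\hat\Sigma(X_1,\dots,X_n)D$ for all positive diagonal $D$. Rescaling to $v_{kk}\equiv1$ turns (E) on the global scale into (E) on the marginal scale, whenever all $v_{kk}>0$. The distributions in Section A have this property. Under Conditions 1 and 2, a unit-equivariant estimator therefore has $B\gtrsim\sqrt d/(A\log A)$ even on the global scale.

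## 5 Discussion

Element-wise accuracy, spectral accuracy and freedom from tuning are compatible in pairs. Lemma 2 below gives each kind of accuracy without tuning, and the intersection estimator gives both kinds with tuning. On the entry and marginal scales, requiring all three costs a factor of order $\sqrt d$ for fixed $A$, under Conditions 1 and 2.

Some questions remain. Theorem 3 does not cover $\delta>1/d$ or $\log^2A>z$. Its constants are not optimized, and our value of $A_0$ is very large. The kurtosis of the hard distribution is bounded independently of $n$ and $d$, but it grows with $A$.

Theorem 1 concerns root mean square risk and does not cover $M$-estimators. It matches Theorem 2 only up to a factor $\log d$, and we do not know whether its dependence on $r$ is sharp.

# Supplementary Material

We use two inequalities from Tropp (2012, Theorems 1.1 and 1.4). Let $W_i$ be independent symmetric $d'\times d'$ matrices, and let $x>0$. If $0\preceq W_i\preceq I$ and $\|\sum\mathbb EW_i\|_2\le\mu$, then
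$$
\mathbb P\big(\|\textstyle\sum W_i\|_2\ge x\big)\le d'(e\mu/x)^x. \tag{4}
$$
If $\mathbb EW_i=0$, $\|W_i\|_2\le R$ and $\|\sum\mathbb EW_i^2\|_2\le\nu^2$, then
$$
\mathbb P\big(\|\textstyle\sum W_i\|_2>\nu\sqrt{2x}+2Rx/3\big)\le2d'e^{-x}. \tag{5}
$$
We also use the scalar Chernoff bounds for a sum $N$ of independent $[0,1]$-valued variables: $\mathbb P(N\ge2\mu)\le e^{-\mu/3}$ if $\mathbb EN\le\mu$, and $\mathbb P(N\le\mu/2)\le e^{-\mu/8}$ if $\mathbb EN=\mu$.

## A Proof of Proposition 1

For later use, we assume only Condition 1 and $d\ge(A\log A)^2$ on the marginal scale. On the entry scale we assume both conditions. Put
$$
L=\log A,\qquad c_0=\frac{e^{-109}}{36},\qquad \pi=\frac{c_0\epsilon^2}L,\qquad \theta=\frac{c_0}{160A^2L}.
$$
Choose $p$, a retention probability $\eta$, events $E_{k\ell}$ for $k\ne\ell$, and a sign $\varsigma$ as follows.

| Scale | $p$ | $\eta$ | $E_{k\ell}$ | $\varsigma$ |
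|---|---|---|---|---|
| entry | $\pi/\theta^2$ | $\theta$ | outlier with $U_k=U_\ell=1$ | $-1$ |
| marginal | $\pi/\theta$ | $\theta^3$ | outlier with $U_k+U_\ell\ge1$ | $+1$ |

Let $\sigma^4=\pi\eta$ and $\beta=p\theta^2$. In both cases,
$$
\beta=\sqrt{160}\,A\epsilon\sigma^2,\qquad \sigma^4\le\beta\le p\theta\le\sigma^4\theta^{-3},\qquad P_0(E_{k\ell})\le2\pi. \tag{6}
$$
For $A_0$ large, $A^{-3}\le\theta\le1/10$ and $d\theta\ge c_0L/160\ge1$. Condition 2 gives $\epsilon\le(AL)^{-3}$, hence $\sqrt{160}A\epsilon\le\theta$ and
$$
p\theta=\beta/\theta\le\sigma^2\qquad\text{under Condition 2}. \tag{7}
$$
Also $p\le1/2$. Indeed, $p=160A^2\epsilon^2/\theta\le\theta$ on the entry scale, and $p=160A^2\epsilon^2\le160/L^2$ on the marginal scale.

**Lemma 1.** *Under $P_0$ we have $v^2\le10d\beta$. Every estimator satisfying (E) for all distributions with finite fourth moments obeys $\|\hat\Sigma-\Sigma_0\|_2\ge d\beta/16$ with $P_0$-probability at least $1-3/A$.*

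*Proof.* For a centered distribution, expanding $Y_kY_\ell$ gives
$$
v_{k\ell}^2=\tfrac12\mathbb EX_k^2X_\ell^2+\tfrac12\sigma_{kk}\sigma_{\ell\ell}+\sigma_{k\ell}^2,\qquad v_{kk}^2\le2\mathbb EX_k^4. \tag{8}
$$
Here and in the rest of this section, $X_k$ is the $k$th coordinate of a generic observation.

*Step 1: noise levels under $P_0$.* Given the outlier indicators and the signs, the coordinates of $Y$ are i.i.d. and centered. Hence $\mathbb E\|Y\|_2^2YY^\top$ is diagonal, and $v^2=v_{11}^2+(d-1)v_{12}^2$. Conditional independence and Jensen's inequality give $\sigma_{11}^2\le\mathbb EX_1^2X_2^2\le\sigma^4+\beta$. By (6) and (8),
$$
v_{12}^2\le2\beta,\qquad v_{11}^2\le2(3\sigma^4+p\theta)\le8p\theta\le8d\beta .
$$
Thus $v^2\le10d\beta$.

*Step 2: the alternatives.* To sample from $P_{k\ell}$, draw from $P_0$ and, if $E_{k\ell}$ occurs, replace the observation by zero with probability $1-\eta$. This distribution is symmetric, hence centered. We mark its moments with primes.

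On the entry scale, $\mathbb E_0X_kX_\ell I(E_{k\ell})=(1-\theta)^2\beta$. On the marginal scale, the outliers outside $E_{k\ell}$ contribute $(1-\theta)^2\beta$ to a total of zero. In both cases,
$$
\varsigma\sigma'_{k\ell}=(1-\eta)(1-\theta)^2\beta\ge0.7\beta .
$$
On the entry scale,
$$
\mathbb E'X_k^2X_\ell^2\le\sigma^4+\eta p\theta^2+2p\theta^3+p\theta^4\le5\sigma^4,
$$
and $\sigma'_{kk},\sigma'_{\ell\ell}\le2\sigma^2$ by (7). On the marginal scale,
$$
\mathbb E'X_k^4=\mathbb E'X_\ell^4\le3\sigma^4+\eta p\theta+p\theta^4=5\sigma^4 .
$$
In both cases (8) gives $(w'_{k\ell})^2\le10\sigma^4$, so $Aw'_{k\ell}\epsilon\le\beta/4$ by (6). By (E), the event $F_{k\ell}=\{\varsigma\hat\sigma_{k\ell}<\beta/3\}$ has probability at most $\delta$ under $P_{k\ell}$.

*Step 3: change of measure.* Let $N$ count the occurrences of $E_{k\ell}$ in a sample from $P_0$. The replacement leaves this sample unchanged with conditional probability $\eta^N$. Therefore $\mathbb E_0\{\eta^NI(F_{k\ell})\}\le\delta$.

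Take $t=z/(18L)$. Since $\eta\ge A^{-9}$, we have $\eta^{-t}\le e^{z/2}$. Moreover, $\mathbb E_0N\le2n\pi=36c_0t$. By (4) and $z\ge L^2$,
$$
\mathbb P_0(F_{k\ell})\le\eta^{-t}\delta+\mathbb P_0(N\ge t)\le e^{-z/2}+e^{-108t}\le2A^{-6}.
$$

*Step 4: summing the entries.* By Markov's inequality, with $P_0$-probability at least $1-2/A$, the event $F_{k\ell}$ occurs for at most a fraction $A^{-5}$ of the pairs. Applying (E) at $P_0$ shows that, with probability at least $1-\delta\ge1-1/A$, all off-diagonal entries satisfy
$$
|\hat\sigma_{k\ell}|\le A\epsilon v_{11}\le\sqrt8\,A\epsilon\sigma^2\theta^{-3/2}\le A^{9/2}\beta .
$$
On both events, the average of $\varsigma\hat\sigma_{k\ell}$ over $k\ne\ell$ is at least $(1-A^{-5})\beta/3-A^{-1/2}\beta\ge\beta/4$. Testing against $\mathbf 1/\sqrt d$ gives $\|{\rm off}(\hat\Sigma)\|_2\ge(d-1)\beta/4$. Since $\Sigma_0$ is diagonal, $\|\hat\Sigma-\Sigma_0\|_2\ge(d-1)\beta/8\ge d\beta/16$. ∎

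Now assume Condition 2. Then $\sigma^2/2\le\|\Sigma_0\|_2\le2\sigma^2$ by (7), and (6) gives $d\beta/16\ge Ad\epsilon\|\Sigma_0\|_2/3$. For unit vectors $u$,
$$
\mathbb E_0\langle u,X\rangle^4\le3\sigma^4+p(\theta+3\theta^2)\le5\sigma^4\theta^{-3}.
$$
The kurtosis is therefore at most $20\theta^{-3}\le A^7$. This proves Proposition 1. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 1

Let $p=(2ra)^2$, so that $1/n\le p\le1$. Consider
$$
X=G+p^{-1/4}\xi\zeta,
$$
where $G\sim N(0,I_d)$, $\xi$ is Bernoulli$(p)$ and $\zeta$ is uniform on $\{\pm1\}^d$, all independent. Write $\mathbb E_0$ for expectation under this law. Its covariance matrix $\Sigma_0$ is diagonal.

For $k\ne\ell$ and $t\in[-1,1]$, tilt the law of $(G,\xi,\zeta)$ by the density $1+t\xi\zeta_k\zeta_\ell$. The tilted law of $X$ is centered, with covariance matrix
$$
(1+\sqrt p)I_d+t\sqrt p\,(e_ke_\ell^\top+e_\ell e_k^\top),
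$$
which lies between $I_d$ and $3I_d$. The density is at most 2, and $\mathbb E_0\langle u,\zeta\rangle^4\le3$ for unit $u$. If $\langle u,X\rangle$ has variance $1+y$, its fourth moment is therefore at most $3+6y+6\le9(1+y)^2$. All these laws belong to $\mathcal K$.

The mean of $\hat\sigma_{k\ell}$ under the tilted law is
$$
g_{k\ell}(t)=\mathbb E_0\Big\{\hat\sigma_{k\ell}\prod_{i=1}^n(1+t\xi_i\zeta_{ik}\zeta_{i\ell})\Big\}.
$$
Each term of the estimator involves at most $r$ observations, and the remaining factors integrate to one. Thus $g_{k\ell}$ is a polynomial of degree at most $r$. The risk bound gives $|g_{k\ell}(t)-t\sqrt p|\le a$ on $[-1,1]$.

Bernstein's inequality for polynomials states that $|f'(0)|\le r\max_{[-1,1]}|f|$ when $\deg f\le r$. Hence $g'_{k\ell}(0)\ge\sqrt p-ra=\sqrt p/2$. Summing over ordered pairs, with $N=\sum_i\xi_i$, gives
$$
\frac{d(d-1)\sqrt p}2\le\mathbb E_0\sum_{i=1}^n\xi_i\,\zeta_i^\top{\rm off}(\hat\Sigma)\zeta_i\le2d\,\mathbb E_0\big\{N\|\hat\Sigma-\Sigma_0\|_2\big\}.
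$$
Since $np\ge1$, we have $\mathbb E_0N^2\le2(np)^2$. By the Cauchy–Schwarz inequality,
$$
R_2(\hat\Sigma)\ge\frac{d-1}{4\sqrt2\,n\sqrt p}\ge\frac{d-1}{12rna}.\qquad∎
$$

### B.2 Proof of Theorem 2

Put $b=d\lambda/a$, so that $a\le\sqrt{d\lambda}\le b$, and let $J=I(\|Y\|_2^2\le d/a)$. On $\mathcal K$ we have $\mathbb E\langle u,Y\rangle^4\lesssim1$ for unit $u$. Hence $\mathbb E\|Y\|_2^4\lesssim d^2$ and
$$
\mathbb P(J=0)\lesssim a^2,\qquad \mathbb P(\tilde Y_k\ne Y_k)\lesssim(\lambda/a)^2,\qquad \mathbb E\|Y-\tilde Y\|_2^2\lesssim d\lambda/a=b .
$$
By the Cauchy–Schwarz inequality,
$$
\|\mathbb E(1-J)YY^\top\|_2\lesssim a,\qquad \|\mathbb EJ(YY^\top-\tilde Y\tilde Y^\top)\|_{\max}\lesssim\lambda/a .
$$
The bias is thus $O(a+\lambda/a)=O(a)$ in the max norm and $O(a+d\lambda/a)=O(b)$ in the spectral norm.

The entries of $h(Y)$ are bounded by $a/\lambda$ and have variance $O(1)$. Apply (5) to each entry, take a union bound and integrate the tail. The root mean square fluctuation in the max norm is $O(\sqrt\lambda+a)=O(a)$.

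Finally, $\|h(Y)\|_2\le d/a$, and for unit $u$,
$$
u^\top\mathbb Eh(Y)^2u\le2\mathbb E\|Y\|_2^2\langle u,Y\rangle^2+\frac{2d}a\,\mathbb E\|Y-\tilde Y\|_2^2\lesssim d+\frac{b^2}\lambda .
$$
By (5), the root mean square spectral fluctuation is $O(\sqrt{d\lambda+b^2}+d\lambda/a)=O(b)$. ∎

## C Proofs for Section 4

### C.1 Preliminaries

The first two lemmas describe rule (3). Scalar results similar to Lemma 2 are known; see Lee and Valiant (2022).

**Lemma 2.** *Let $H_1,\dots,H_m$ be i.i.d. copies of a symmetric $d'\times d'$ matrix $H$ with $\nu^2=\|\mathbb EH^2\|_2<\infty$. Then $\|\sum_iI(|H_i|>\hat\tau(x))\|_2\le x$ always, and for $t>0$,*
$$
\mathbb P(\hat\tau(x)>t)\le d'\Big(\frac{em\nu^2}{xt^2}\Big)^x. \tag{9}
$$
*With probability at least $1-3d'e^{-x}$,*
$$
\hat\tau(x)\le e\nu\sqrt{m/x}\qquad\text{and}\qquad\|\hat H(x)-\mathbb EH\|_2\le9\nu\sqrt{x/m}.
$$

*Proof.* The function $\psi_\tau(u)^2/\tau^2$ is nonincreasing in $\tau$ and lies between $I(|u|>\tau)$ and $\min(1,u^2/\tau^2)$. Letting $\tau\downarrow\hat\tau(x)$ gives the first claim, and (4) gives (9).

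Assume $\nu>0$, the other case being trivial, and take $t=e\nu\sqrt{m/x}$. By (9), $\hat\tau(x)\le t$ except with probability $d'e^{-x}$. By (5) and $|u-\psi_t(u)|\le u^2/t$,
$$
\Big\|\frac1m\sum_i\psi_t(H_i)-\mathbb EH\Big\|_2\le\nu\sqrt{\frac{2x}m}+\frac{4tx}{3m}+\frac{\nu^2}t
$$
except with probability $2d'e^{-x}$. For $\tau\le t$ we have $|\psi_t(u)-\psi_\tau(u)|\le tI(|u|>\tau)$. By the first claim, replacing $t$ with $\hat\tau(x)$ changes the average by at most $tx/m$ in norm. Finally, $\sqrt2+4e/3+1/e+e<9$. ∎

**Lemma 3.** *Let $d'=1$, $q=16x/m$ and $\tau_*=\inf\{\tau>0:\mathbb E\psi_\tau(H)^2\le q\tau^2\}$. Then $\mathbb P(|H|>\tau_*)\le q$ and $\mathbb E\psi_{\tau_*}(H)^2\le q\tau_*^2$. With probability at least $1-4e^{-x}$, we have $\hat\tau(x)\ge\tau_*$ and*
$$
\big|\hat H(x)-\mathbb EHI(|H|\le T)\big|\le4qT\qquad\text{for all }T\ge\hat\tau(x).
$$

*Proof.* The first two claims follow by letting $\tau\downarrow\tau_*$. If $\tau_*>0$, continuity gives $\mathbb E\psi_{\tau_*}(H)^2=q\tau_*^2$. The sum $\sum_i\psi_{\tau_*}(H_i)^2/\tau_*^2$ then has mean $16x$, so it exceeds $x$ except with probability $e^{-2x}$. This forces $\hat\tau(x)\ge\tau_*$.

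Except with probability $e^{-16x/3}$, at most $2mq$ of the $|H_i|$ exceed $\tau_*$. By (5), except with probability $2e^{-x}$, the average of the $\psi_{\tau_*}(H_i)$ is within $q\tau_*$ of its mean. On these events,
$$
|\hat H(x)-\mathbb E\psi_{\tau_*}(H)|\le3q\hat\tau(x).
$$
For $T\ge\tau_*$, the variables $\psi_{\tau_*}(H)$ and $HI(|H|\le T)$ agree when $|H|\le\tau_*$ and otherwise differ by at most $T$. Their means differ by at most $qT$. ∎

The next lemma supplies the factors of $\log A$ in the upper bounds. A threshold exceeded by only $j$ observations cannot be certified to have tail probability $O(j/m)$ at confidence $1-e^{-sj}$. For most thresholds, however, the excess probability lies in one common set of small measure.

**Lemma 4.** *Let $Z_1,\dots,Z_m$ be i.i.d. from a non-atomic law $Q$. Let $(f_a)$ be a finite family of nonnegative functions and $\omega$ a probability distribution on its indices. Let $s,j$ be positive integers with $q=16sj/m\le1$. Suppose that, for each $a$, at most $j$ of the values $f_a(Z_i)$ exceed a sample-dependent threshold $T_a$. Then, with probability at least $1-e^{-sj}$, there is a set $D$ with $Q(D)\le q$ and*
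$$
\omega\big\{a:Q(\{f_a>T_a\}\setminus D)>q/s\big\}\le e^{-j}.
$$

*Proof.* We define a deterministic set $D(\mathbf a)$ for each index sequence $\mathbf a$ of length at most $s$, starting from $D(\emptyset)=\emptyset$. Given $D(\mathbf a)$ and a further index $a$, choose $u\ge0$ and a set $G$ with $Q(G)=q/s$ and
$$
\{f_a>u\}\setminus D(\mathbf a)\subseteq G\subseteq\{f_a\ge u\}\setminus D(\mathbf a).
$$
This is possible because $Q$ is non-atomic. Put $D(\mathbf a,a)=D(\mathbf a)\cup G$.

Call $a$ bad for $\mathbf a$ if $Q(\{f_a>T_a\}\setminus D(\mathbf a))>q/s$. In that case $T_a<u$, so $G\subseteq\{f_a>T_a\}$ contains at most $j$ observations.

Let $\mathcal E$ be the event that, for every $\mathbf a$ of length less than $s$, the bad indices have weight greater than $e^{-j}$. Outside $\mathcal E$, some $D(\mathbf a)$ has the required properties.

Draw $a_1,\dots,a_s$ independently from $\omega$, independently of the sample. For a sample in $\mathcal E$, with probability at least $e^{-sj}$ every $a_i$ is bad for its predecessors. Then $D(a_1,\dots,a_s)$ contains at most $sj$ observations. For a fixed sequence, on the other hand, this count is binomial with mean $16sj$. Fubini's theorem and Chernoff's bound give $\mathbb P(\mathcal E)e^{-sj}\le e^{-2sj}$. ∎

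### C.2 Proof of Theorem 3

**Lower bounds.** Suppose first that $d\ge(A\log A)^2$. Since $1-3/A>\delta$, Lemma 1 and (S) give
$$
B\ge\frac{d\beta}{16v\epsilon}\gtrsim\frac{\sqrt{d\beta}}\epsilon .
$$
Here $\beta=c_0\epsilon^2/L$ on the entry scale and $\beta=c_0^2\epsilon^2/(160A^2L^2)$ on the marginal scale. This yields both dimension-dependent bounds.

It remains to show that $B\gtrsim1$ for every $d$. Applying (S) to the point mass at zero shows that the estimator returns zero on the all-zero sample with probability at least $1-\delta$. Now let $X=\pm e_1$ with probability $p/2$ each and $X=0$ otherwise, where $p=\epsilon^2/4$. The estimator returns zero with probability at least $(1-\delta)(1-p)^n\ge(1-\delta)\sqrt\delta>\delta$. Since $\|\Sigma\|_2=p$ and $v^2\le2p$, (S) requires $B\ge8^{-1/2}$.

**Upper bounds: a common event.** We may assume $v>0$. Condition 1 gives
$$
4z\le x\le5z,\qquad q\le240\epsilon^2\le1,\qquad j\ge4s,\qquad e^{-j}\le s^{-2}.
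$$
Attach an independent uniform variable to $Y$ and to each $Y^{(i)}$, so that their law is non-atomic. The algorithm does not use these variables.

Apply Lemmas 2 and 3 to every entry, and Lemma 2 to $\hat\Sigma_2$. Apply (9) at level $j$ with $t^2=e^{s+1}mv_{k\ell}^2/j$; entries with $v_{k\ell}=0$ are trivial. Finally, apply Lemma 4 once, to the family specified below for each scale. The total failure probability is at most $12d^2e^{-x}\le12\delta^2\le\delta$.

Fix a sample for which all these conclusions hold. From now on, $\mathbb E$ and $\mathbb P$ refer to a fresh copy of $Y$ and its uniform variable. Writing $H_{k\ell}=Y_kY_\ell$, we have
$$
|c_{k\ell}-\sigma_{k\ell}|\lesssim v_{k\ell}\epsilon,\qquad q\hat\tau_{k\ell}\le170\,v_{k\ell}\epsilon,\qquad qT_{k\ell}\lesssim\sqrt{A\log A}\;v_{k\ell}\epsilon. \tag{10}
$$
Since $T_{k\ell}\ge\hat\tau_{k\ell}$, Lemma 3 gives
$$
\mathbb P(|H_{k\ell}|>T_{k\ell})\le q,\qquad \big|c_{k\ell}-\mathbb EH_{k\ell}I(|H_{k\ell}|\le T_{k\ell})\big|\le4qT_{k\ell}. \tag{11}
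$$
By (1) and (10), every $S\in\mathcal B$ satisfies
$$
|S_{k\ell}-\sigma_{k\ell}|\le\big\{510\alpha+O(\sqrt{A\log A})\big\}w_{k\ell}\epsilon\le Aw_{k\ell}\epsilon .
$$
This proves (E). For any $M\in\mathcal B$, the definition of $\hat\Sigma$ gives
$$
\|\hat\Sigma-\Sigma\|_2\le\|M-\Sigma\|_2+2\|\hat\Sigma_2-\Sigma\|_2\le\|M-\Sigma\|_2+O(v\epsilon).
$$
It therefore suffices to exhibit one $M\in\mathcal B$ close to $\Sigma$.

**The entry scale.** Use Lemma 4 with functions $|H_{k\ell}|$, thresholds $T_{k\ell}$ and weights proportional to $v_{k\ell}^2$. With the resulting set $D$, put
$$
M_{k\ell}=\mathbb EH_{k\ell}I(|H_{k\ell}|\le T_{k\ell})I(D^c).
$$
By (11) and $\mathbb P(D)\le q$, we have $M\in\mathcal B$.

The probabilities $\pi_{k\ell}=\mathbb P(\{|H_{k\ell}|>T_{k\ell}\}\setminus D)$ are all at most $q$. They are at most $q/s$ outside an index set of weight at most $e^{-j}$. By the Cauchy–Schwarz inequality and (1),
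$$
\|\Sigma-M\|_2\le\|\mathbb EYY^\top I(D)\|_2+\Big(\sum_{k,\ell}v_{k\ell}^2\pi_{k\ell}\Big)^{1/2}\le v\sqrt q+v\sqrt{2dq/s}.
$$
Since $d\ge s$ under Condition 2, this proves part (ii).

**The marginal scale.** Use Lemma 4 with functions $Y_k^2$, thresholds $T_{kk}$ and uniform weights. With the resulting set $D$, define
$$
\tilde Y_k=Y_kI(Y_k^2\le T_{kk}),\qquad R=Y-\tilde Y,\qquad J_k=I(Y_k^2>T_{kk})I(D^c),\qquad \pi_k=\mathbb EJ_k .
$$
Then $\sum_k\pi_k^2\le dq^2/s^2+de^{-j}q^2\le2dq^2/s^2$. We set aside the observations with many large coordinates by putting
$$
\kappa=\frac{4dq}{\alpha^2s^2},\qquad \Omega=D\cup\Big\{\sum_k\pi_kJ_k>\kappa\Big\}.
$$
Markov's inequality gives $\mathbb P(\Omega)\le q+\alpha^2q/2\le\alpha^2q$.

*Step 1: cross terms.* Let $\chi=v\sqrt q$. For any event $F$ and unit vectors $u,u'$, (11) and two applications of the Cauchy–Schwarz inequality give
$$
|u^\top\mathbb E\{YR^\top I(F)\}u'|\le\sqrt q\sum_k|u'_k|\big(\mathbb E\langle u,Y\rangle^2Y_k^2\big)^{1/2}\le\chi. \tag{12}
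$$

*Step 2: outside $\Omega$.* Here $R_k=Y_kJ_k$. Omitting indices with $\pi_k=0$, we have almost surely on $\Omega^c$
$$
\langle u,R\rangle^2\le\Big(\sum_k\frac{u_k^2|Y_k|J_k}{\sqrt{\pi_k}}\Big)\Big(\sum_k|Y_k|J_k\sqrt{\pi_k}\Big)\le\sqrt\kappa\,\|Y\|_2\sum_k\frac{u_k^2|Y_k|J_k}{\sqrt{\pi_k}} .
$$
Since $\mathbb E\|Y\|_2|Y_k|J_k\le v\sqrt{\pi_k}$, it follows that $\|\mathbb ERR^\top I(\Omega^c)\|_2\le v\sqrt\kappa$. The identity $YY^\top-\tilde Y\tilde Y^\top=YR^\top+RY^\top-RR^\top$ and (12) now give
$$
\|\mathbb E(YY^\top-\tilde Y\tilde Y^\top)I(\Omega^c)\|_2\le2\chi+v\sqrt\kappa. \tag{13}
$$

*Step 3: inside $\Omega$.* Here we project $\tilde Y$ onto the leading principal components of $Y$. Write $\Sigma_\Omega=\mathbb EYY^\top I(\Omega)=\sum_i\lambda_iu_iu_i^\top$ with orthonormal $u_i$, and define
$$
\Gamma=\sum_{\lambda_i>\chi}\lambda_i^{-1}u_iu_i^\top,\qquad C=\mathbb EY\tilde Y^\top I(\Omega),\qquad M_\Omega=C^\top\Gamma C .
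$$
By (12), $\|C-\Sigma_\Omega\|_2\le\chi$. Also $\|\Sigma_\Omega\Gamma\Sigma_\Omega-\Sigma_\Omega\|_2\le\chi$, $\|\Gamma\Sigma_\Omega\|_2\le1$ and $\|\Gamma\|_2\le1/\chi$. Expanding $M_\Omega$ yields
$$
\|M_\Omega-\Sigma_\Omega\|_2\le4\chi. \tag{14}
$$
The variables $\lambda_i^{-1/2}\langle u_i,Y\rangle I(\Omega)$ with $\lambda_i>\chi$ are orthonormal in $L^2$. Let $\tau_*\le\hat\tau_{kk}$ be the level of Lemma 3 for $H_{kk}$. By Bessel's inequality and that lemma,
$$
(M_\Omega)_{kk}\le\mathbb E\tilde Y_k^2I(\Omega)\le\mathbb E\psi_{\tau_*}(Y_k^2)I(\Omega)+qT_{kk}\le\alpha q\tau_*+qT_{kk}\le\gamma_k. \tag{15}
$$

*Step 4: assembly.* Let $M=\mathbb E\tilde Y\tilde Y^\top I(\Omega^c)+M_\Omega$. Both $M_\Omega$ and $\mathbb E\tilde Y\tilde Y^\top I(\Omega)$ are positive semidefinite, so (15) gives
$$
|M_{k\ell}-\mathbb E\tilde Y_k\tilde Y_\ell|\le2\sqrt{\gamma_k\gamma_\ell}.
$$
The variables $\tilde Y_k\tilde Y_\ell$ and $H_{k\ell}I(|H_{k\ell}|\le T_{k\ell})$ differ only when exactly one of them retains $H_{k\ell}$. By (11), their means differ by at most $q\sqrt{T_{kk}T_{\ell\ell}}+2qT_{k\ell}$. A second use of (11) gives
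$$
|M_{k\ell}-c_{k\ell}|\le6qT_{k\ell}+3\sqrt{\gamma_k\gamma_\ell},
$$
so $M\in\mathcal B$. Finally, (13) and (14) imply
$$
\|M-\Sigma\|_2\le6v\sqrt q+\frac{2v\sqrt{dq}}{\alpha s}\lesssim\Big(1+\frac{\sqrt d}{A\log A}\Big)v\epsilon .
$$
This proves part (i). ∎

### C.3 Proof of Theorem 4

Split the $Y^{(i)}$ into two groups of size $\lfloor m/2\rfloor$, and use (3) with $x=3z+3\lesssim z$. Let $S_1$ and $S_2$ be the element-wise and spectrum-wise estimates from the first group, and put $\Delta=S_1-S_2$.

For $g\in\mathcal G=\{1,2,4,\dots,2^{\lceil\log_2d\rceil}\}$, define a norm on symmetric matrices by
$$
N_g(\Delta)=\min\big\{\max(\|E\|_{\max},\|F\|_2/g):E+F=\Delta\big\}.
$$
Its dual norm is $\|W\|_{\ell_1}+g\|W\|_*$. Choose $W_g$ of dual norm one with $\langle W_g,\Delta\rangle=N_g(\Delta)$. Let $\mu_g$ be the estimate (3) of the mean of $Y^\top W_gY$ from the second group, and set
$$
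\hat a=\max_{g\in\mathcal G}\frac{|\langle W_g,S_1\rangle-\mu_g|}{\|W_g\|_{\ell_1}},\qquad \hat b=\max_{g\in\mathcal G}\frac{|\langle W_g,S_2\rangle-\mu_g|}{\|W_g\|_*}.
$$
The estimator is any element of
$$
\mathcal H=\{S=S^\top:\|S-S_1\|_{\max}\le2\hat a,\ \|S-S_2\|_2\le2\hat b\}.
$$

We first show that $\mathcal H$ is never empty. For each $g$,
$$
N_g(\Delta)\le\hat a\|W_g\|_{\ell_1}+\hat b\|W_g\|_*\le\max(\hat a,\hat b/g).
$$
Let $\bar g=\max\mathcal G\ge d$. There are three cases.

- If $\hat b\le\hat a$, then $g=1$ gives $\|\Delta\|_{\max}\le2\hat a$, so $S_2\in\mathcal H$.
- If $\hat b\ge\bar g\hat a$, then $g=\bar g$ and $\|E\|_2\le d\|E\|_{\max}$ give $\|\Delta\|_2\le2\hat b$, so $S_1\in\mathcal H$.
- Otherwise, choose $g$ with $g\hat a/2\le\hat b\le g\hat a$. Then $\Delta=E+F$ with $\|E\|_{\max}\le\hat a$ and $\|F\|_2\le2\hat b$, so $S_1-E\in\mathcal H$.

It remains to bound the radii. Expanding a symmetric matrix $W$ in its entries or in its eigenvectors, Minkowski's inequality and (1) give
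$$
\{\mathbb E(Y^\top WY)^2\}^{1/2}\le\min\big(\|V\|_{\max}\|W\|_{\ell_1},\ v\|W\|_*\big).
$$
Apply Lemma 2 to the entries of $S_1$, to $S_2$ and, conditionally on the first group, to each $\mu_g$. With probability at least $1-9d^2e^{-x}\ge1-\delta$,
$$
\|S_1-\Sigma\|_{\max}+\hat a\lesssim\|V\|_{\max}\epsilon,\qquad \|S_2-\Sigma\|_2+\hat b\lesssim v\epsilon .
$$
The triangle inequality completes the proof. ∎
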